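# The Price of Conservatism in Queues with Advance Reservations and Adaptive Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simhon and Starobinski showed that when a preemptive queue sells advance reservations at a fixed fee, the ratio between the best possible revenue and the best guaranteed revenue diverges as the utilization $\rho$ tends to 1. We determine how far adaptive pricing can reduce this *price of conservatism*. We work in their steady-state model, with any service distribution of finite variance. The provider commits to a policy that posts up to $k$ public fee schedules in succession. Each schedule is chosen after a review of earlier bookings, whose outcome probabilities depend continuously on customer behavior, as they do for any finite sample. Customers decide at their request times and may coordinate on a public coin. We find the exact optimal guaranteed revenue for every $k$ and $\rho$. As $\rho\to1$, the price of conservatism is asymptotic to $z/\ln(1+z)$, where $z=\rho/(k(1-\rho))$, uniformly in $k$ and in the service distribution. Thus order $1/(1-\rho)$ pricing rounds are necessary and sufficient to keep it bounded. The coin is unnecessary if reviews depend only on total bookings. The continuity assumption cannot be dropped.

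## 1 Introduction

A provider that sells advance reservations (AR) is exposed to a coordination risk. A reservation is valuable when many other customers hold one, because a customer without it is served last. A high fee may therefore be paid by many customers or by none.

Simhon and Starobinski (2018) quantified this risk for a preemptive-resume $M/D/1$ queue with a fixed fee. Their price of conservatism (PoC) is the maximum possible revenue divided by the largest revenue that can be guaranteed in every equilibrium. It equals 1 for $\rho\le 2/3$ and grows like $1/(4(1-\rho))$ in heavy traffic.

Their model suggests a remedy. All reservations are made before service begins, and they are made one after another. The provider can therefore check its sales during the reservation period and lower the fee if they are weak. Customers who anticipate this should expect a full calendar and be willing to pay more. We ask how much revenue such a policy can guarantee.

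We divide the reservation period into at most $k$ rounds. Within a round, the fee may depend on the request time and on an individual lottery. Between rounds, the provider reviews past bookings and announces the length and fee schedule of the next round. Reviews may be arbitrarily accurate, but their outcome probabilities must be continuous in customer behavior. Customers cannot postpone their decisions, and they may coordinate on a public coin.

Our main result, Theorem 1, is an exact formula for the optimal guaranteed revenue in this model, for any service distribution with finite variance. Every policy has an equilibrium that earns no more than this value, and explicit policies approach the value in all their equilibria.

We then show (Theorem 2) that as $\rho\to1$,
$$
\mathrm{PoC}_k\sim\frac{z}{\ln(1+z)},\qquad z=\frac{\rho}{k(1-\rho)},
$$
uniformly in $k$. With any fixed number of rounds, the growth rate $1/(1-\rho)$ can therefore be improved by a logarithmic factor and no more. We also find the utilization up to which $\mathrm{PoC}_k=1$. It does not depend on $k$ (Theorem 3).

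Section 2 discusses earlier work and Section 3 defines the game. Section 4 constructs a low-revenue equilibrium for every policy. Section 5 gives the matching policies and derives the PoC. Section 6 examines the coin and the continuity assumption, and Section 7 concludes.

## 2 Related Work

The PoC was introduced by Simhon and Starobinski (2017). Our queueing model is that of Simhon and Starobinski (2018). Chamberlain, Simhon and Starobinski (2021) extend it to general service times and other preemption rules, with a fixed fee.

The use of discriminatory offers to remove bad equilibria is developed by Segal (2003) and Winter (2004). The closest queueing result is by Haviv and Winter (2020). For an $M/M/1$ queue with two first-come-first-served classes, they find the best static random fee among those that make universal purchase the unique equilibrium. Their revenue contains the same logarithm as ours for $k=1$, and our construction uses the same idea of iterated dominance. Our bound also covers adaptive policies, policies with several equilibria, and policies under which only some customers buy. In addition, purchases in their game are strategic complements. Reservations are not, since an extra early reservation can lower a late customer's gain from reserving.

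Sequential moves are known to ease coordination. Winter (2006) studies rewards in sequential production. Basak and Zhou (2020) show that sufficiently frequent viability tests remove coordination failure in a regime-change game. Pan (2024) studies the design of move orders in coordination games. To our knowledge, the optimal guarantee for a given number of fee revisions has not been determined for a queue.

Two of our tools are borrowed. Convexifying continuation equilibria with a public signal follows Harris, Reny and Robson (1995). Functions that are continuous except for upward jumps come from Milgrom and Roberts (1994). We prove the properties that we need.

## 3 Game Description

Customers arrive for service at a preemptive-resume $M/G/1$ queue at rate $\lambda$. Service times have mean $1/\mu$ and second moment $\kappa/\mu^2$, where $1\le\kappa<\infty$. They are unknown when reservations are made. Put
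$$
\rho=\lambda/\mu\in(0,1),\qquad r=\frac{\rho}{1-\rho},\qquad D=1+\frac{\kappa r}{2}.
$$

A customer is a point $(t,\xi)$ of $[0,1]^2$, with Lebesgue measure. Here $t$ is the quantile of the request time and $\xi$ is a lottery number. At time $t$, the customer either pays for a reservation or declines permanently. Earlier reservations have higher priority. Customers without reservations form the lowest class, which is served in order of arrival.

The *booking curve* $\alpha(t)$ is the mass of reservations made by time $t$, and $m=\alpha(1)$ is the final mass. As in the original model, the queue is evaluated in steady state and a single customer does not affect $\alpha$.

We use the standard mean sojourn times under preemptive priorities (Conway, Maxwell and Miller 1967). For a customer who reserves after a mass $a$ of others, and for one who does not reserve, they are respectively
$$
W(a)=\frac1\mu\left(\frac1{1-\rho a}+\frac{\kappa\rho a}{2(1-\rho a)^2}\right),
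\qquad
V(m)=\frac{D}{\mu(1-\rho m)}.
$$
Both functions are smooth and convex on $[0,1]$, with positive derivatives. Moreover,
$$
V(a)>W(a)\ \text{ for } a<1,\qquad V(1)=W(1). \tag{1}
$$
Each customer minimizes the fee paid plus the expected sojourn time.

**Definition 1.** A *$k$-round policy* is a finite rooted tree with at most $k$ nodes on each path from the root to a leaf. Each node carries an interval $[s,e]$ and a bounded measurable fee schedule $c(t,\xi)$ on $[s,e]\times[0,1]$. The root starts at 0, children start where their parent ends, and leaves end at 1. At the end of a non-leaf node, a *review* selects the child $u$ with probability $P_u(\alpha|_{[0,e]})$. Each $P_u$ is continuous in the supremum norm.

For example, the provider may sample $N$ past customers, record their decisions and their request times on a finite grid, and apply any rule to the data. The resulting probabilities are polynomials in finitely many increments of $\alpha$, so they are continuous. Neither $N$ nor the size of the tree is restricted.

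The provider commits to a publicly known policy. At the start of each round the node is announced, and everyone observes a fresh uniform random variable, the *coin*. A *history* lists the nodes and coins so far. A strategy assigns, measurably, a reservation probability $\sigma(t,\xi)$ to each history and each customer of the current round. At each history it determines the booking curve up to the end of the round, and the *belief* $w=\mathbb E[V(m)\mid\text{history}]$.

**Definition 2.** A strategy is an *equilibrium* if, at every history and for almost every customer of the current round,
$$
\sigma(t,\xi)=
\begin{cases}
1 & \text{if } c(t,\xi)+W(\alpha(t))<w,\\
0 & \text{if } c(t,\xi)+W(\alpha(t))>w.
\end{cases} \tag{2}
$$

The revenue per time unit is $\lambda\,\mathbb E\iint c\,\sigma\,dt\,d\xi$. Let $R_k$ be the supremum, over $k$-round policies, of the infimum of the revenue over equilibria. Let $R^*$ be the supremum over all policies and all equilibria. We define $\mathrm{PoC}_k=R^*/R_k$.

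## 4 Equilibrium Analysis

Fix a node with interval $[s,e]$. Given a booked mass $a\in[0,s]$ and a number $w\in\mathbb R$, a *response* to $(a,w)$ is a measurable $\sigma:[s,e]\times[0,1]\to[0,1]$ that satisfies (2) almost everywhere, with
$$
\alpha(t)=a+\int_s^t\!\int_0^1\sigma .
$$

**Lemma 1.** *A response exists. Its booking curve is unique, and is nondecreasing and Lipschitz in $(a,w)$, uniformly in $t$.*

*Proof.* Let $\chi_n(x)=\min\{1,\max\{0,nx\}\}$. Consider the equation
$$
\alpha_n'(t)=\int_0^1\sigma_n(t,\xi)\,d\xi,\qquad \sigma_n=\chi_n\big(w-c-W(\alpha_n(t))\big),\qquad \alpha_n(s)=a.
$$
Its right side lies in $[0,1]$, is measurable in $t$, and is Lipschitz in $\alpha_n$, so it has a solution. Along a subsequence, $\sigma_n$ converges weakly in $L^2$ to some $\sigma$ with values in $[0,1]$. Then $\alpha_n$ converges pointwise to the curve $\alpha$ of $\sigma$. Wherever one of the strict inequalities in (2) holds for $\alpha$, $\sigma_n$ eventually takes the required value. Hence $\sigma$ is a response.

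Now let $\sigma$ and $\tilde\sigma$ respond to $(a,w)$ and $(\tilde a,\tilde w)$, and put
$$
M=\max\{0,\ \tilde a-a,\ (\tilde w-w)/W'(0)\}.
$$
If $\tilde\alpha(t)-\alpha(t)>M$, then $\tilde w-W(\tilde\alpha(t))<w-W(\alpha(t))$ by convexity. At such times, $\tilde\sigma>0$ implies $\sigma=1$ almost everywhere. So $\tilde\alpha-\alpha$ is nonincreasing on every interval where it exceeds $M$. It starts at or below $M$, and therefore never exceeds $M$. The remaining claims follow from this bound. ∎

Write $B(a,w)=\alpha(e)$ for the booked mass at the end of the round. Whatever happens later, $m\le B(a,w)+1-e$. This motivates the next definition. Let $I=[V(0),V(1)]$.

**Definition 3.** A belief $w\in I$ is *pessimistic* at $a$ if
$$
w'\le V\big(B(a,w')+1-e\big)\quad\text{for all } w'<w. \tag{3}
$$

Pessimistic beliefs limit what a round can earn. For $a,y,b\ge0$ with $a+y\le1$ and $a+b\le1$, define
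$$
f(a,y)=\min_{0\le x\le y}\big\{V(1-y+x)-W(a+x)\big\},\qquad F(a,b)=\int_0^b f(a,y)\,dy. \tag{4}
$$
The function $f$ is continuous, and it is nonnegative by (1).

**Lemma 2.** *Let $w$ be pessimistic at $a$, and let $b=B(a,w)-a$. Every response to $(a,w)$ satisfies $\iint c\,\sigma\le F(a,b)$. If $c$ is constant on the round, then also $\iint c\,\sigma\le bV(1-b)$.*

*Proof.* We may assume $b>0$. Let $\phi$ be the nonincreasing rearrangement on $(0,b)$ of the fees paid, that is, of $c$ under the measure $\sigma\,dt\,d\xi$. Then $\iint c\,\sigma=\int_0^b\phi$.

Fix $0\le x<y<b$. Let $E$ be the set of customers in the round whose fee is at least $\phi(y)$. Under $\sigma$, a mass of at least $y$ of them reserve. Put $w'=\phi(y)+W(a+x)$.

Under any belief that is at most $w'$, a member of $E$ reserves only while $\alpha(t)\le a+x$. The reservations made in the round during that time have mass at most $x$. This has two consequences.

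First, $w'<w$, because $x<y$. Second, in a response to $(a,w')$, a mass of at least $y-x$ of the customers in $E$ decline. Hence
$$
B(a,w')\le a+(e-s)-(y-x)\le e-y+x.
$$
Now (3) gives
$$
\phi(y)+W(a+x)\le V(1-y+x).
$$
By continuity this also holds for $x=y$. Thus $\phi(y)\le f(a,y)$, and integration proves the first claim. If $c$ is constant, take $x=0$ and let $y\uparrow b$ to obtain $c\le V(1-b)$. ∎

It remains to show that beliefs can be pessimistic in all rounds at once, however the policy reacts to bookings.

**Lemma 3.** *Every policy has an equilibrium in which the belief at every history is pessimistic.*

*Proof.* For a node $v$ with interval $[s,e]$, let $\mathcal A_s$ be the compact set of nondecreasing 1-Lipschitz curves on $[0,s]$ that start at 0. Working from the leaves, we construct a correspondence $\Gamma_v$ from $\mathcal A_s$ to $I$ with two properties.

1. Its graph is closed and its values are nonempty intervals.
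2. Each element of $\Gamma_v(\alpha)$ equals $\mathbb E[V(m)]$, evaluated before the coin of $v$ is drawn, in some continuation equilibrium from $(v,\alpha)$ whose beliefs are all pessimistic.

Let $a=\alpha(s)$, and let $\alpha_w$ be the extension of $\alpha$ to $[0,e]$ by a response to $(a,w)$. For $w\in I$, define
$$
\Psi(\alpha,w)=
\begin{cases}
\{V(B(a,w))\} & \text{if $v$ is a leaf},\\
\sum_u P_u(\alpha_w)\,\Gamma_u(\alpha_w) & \text{otherwise},
\end{cases}
$$
where the sum is a sum of sets over the children of $v$. By Lemma 1, the continuity of $P_u$ and the induction hypothesis, $\Psi$ has a closed graph and nonempty interval values. All elements of $\Psi(\alpha,w)$ lie between $V(0)$ and
$$
g(w)=V\big(B(a,w)+1-e\big).
$$

The map $g:\mathbb R\to I$ is continuous and nondecreasing. Let $\bar w$ be its least fixed point. Then $g(w')>w'$ for $w'<\bar w$, so every belief in $[V(0),\bar w]$ is pessimistic. Since $g(w)\le\bar w$ on this interval, $\Psi(\alpha,\cdot)$ maps the interval into itself. By Kakutani's fixed point theorem, the set
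$$
Z(\alpha)=\{w\in I:\ w\in\Psi(\alpha,w),\ w\text{ is pessimistic at }a\}
$$
is nonempty.

The graph of $Z$ is closed. Indeed, suppose that $(\alpha_n,w_n)\to(\alpha,w)$ with $w_n\in Z(\alpha_n)$. Then $w\in\Psi(\alpha,w)$. Each $w'<w$ is eventually below $w_n$, so (3) passes to the limit by continuity of $B$.

Set $\Gamma_v(\alpha)=[\min Z(\alpha),\max Z(\alpha)]$. Property 1 follows because $Z$ has a compact graph.

For property 2, first take $w\in Z(\alpha)$. Let the current customers play a response to $(a,w)$. At the children, if there are any, choose continuation equilibria whose values average to $w$. The belief $w$ is then correct and pessimistic. Any other element of $\Gamma_v(\alpha)$ is obtained by letting the coin choose between the two endpoints. Applying property 2 at the root proves the lemma. ∎

## 5 Revenue Maximization

We begin with the maximum possible revenue. By (2), a customer who reserves after a mass $a$ pays at most $V(1)-W(a)$, which is nonnegative. Under the single schedule $c(t)=V(1)-W(t)$, it is an equilibrium for everyone to reserve. Therefore
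$$
R^*=\lambda\int_0^1\big(V(1)-W(a)\big)\,da. \tag{5}
$$

We now state the main result.

**Theorem 1.** *For every $k\ge1$, $\rho\in(0,1)$ and $\kappa\in[1,\infty)$,*
$$
R_k=\lambda\max_{0=a_0\le a_1\le\dots\le a_k=1}\ \sum_{j=1}^k F(a_{j-1},\,a_j-a_{j-1}). \tag{6}
$$
*This value is approached by policies with fixed review times, nonnegative fees that ignore the lottery, and reviews that only count the reservations in a finite sample.*

*Proof.* **Upper bound.** Given a policy, take the equilibrium of Lemma 3. Along any realized path, let $a_j$ be the booked mass after round $j$, with $a_0=0$. By Lemma 2, the fees collected are at most $\sum_jF(a_{j-1},a_j-a_{j-1})$. Since $f\ge0$, replacing the last $a_j$ by 1 does not decrease this sum. If the path has fewer than $k$ rounds, append empty ones. Taking expectations gives the bound.

**Construction.** Take a maximizing partition and discard its empty intervals. The remaining intervals are the rounds. Let $L$ be a Lipschitz constant of both $V$ and $W$. Fix $\eta>0$ and put $\delta=\eta/(6L)$.

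Before a round $[s,e]$ with $s>0$, sample $N$ earlier customers independently and uniformly. Let $\hat a$ be $s$ times the fraction of them that reserved. In the first round let $\hat a=0$. Call the estimate *accurate* if $|\hat a-\alpha(s)|\le\delta$. By Chebyshev's inequality, given any past, it is inaccurate with probability at most $\theta=1/(4N\delta^2)$. Choose $N$ so that $k\theta V(1)\le\eta/4$.

The fee at time $t\in[s,e]$ is
$$
c(t)=\max\{0,\ q(t)-\eta\},\qquad
q(t)=\min_{0\le x\le t-s}\big\{V(\hat a+x+1-t)-W(\hat a+x)\big\}. \tag{7}
$$

We claim that in every equilibrium, at every history whose current estimate is accurate, almost all customers of the round reserve. We use backward induction on the rounds.

Let $a=\alpha(s)$. Let $t^*\in[s,e]$ be the smallest time such that almost all customers in $(t^*,e]$ reserve with probability one, and suppose that $t^*>s$. Take $t$ with $\max\{s,t^*-\delta\}<t<t^*$, and put $x=\alpha(t)-a\in[0,t-s]$.

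With conditional probability at least $1-k\theta$, all later estimates are accurate. In that event the induction hypothesis gives $m\ge a+x+1-t^*$. Hence
$$
w\ge V(a+x+1-t)-L\delta-k\theta V(1).
$$
Subtracting $W(a+x)$ and replacing $a$ by $\hat a$ yields
$$
w-W(\alpha(t))\ge q(t)-3L\delta-\eta/4>q(t)-\eta.
$$
Also, $w-W(\alpha(t))\ge V(\alpha(t))-W(\alpha(t))>0$ by (1). So every such customer strictly prefers to reserve. This contradicts the choice of $t^*$ and proves the claim.

With probability at least $1-k\theta$, all estimates are accurate. Then almost everyone reserves, and $|\hat a-s|\le\delta$ in every round. Comparing (7) with (4) gives $c(t)\ge f(s,t-s)-2\eta$. Fees are nonnegative, so every equilibrium earns at least
$$
\lambda(1-k\theta)\Big(\sum_jF(a_{j-1},a_j-a_{j-1})-2\eta\Big).
$$
Letting $\eta\to0$ completes the proof. ∎

The fee $f(s,y)$ has a simple meaning. Suppose that everyone in earlier rounds has reserved, and that everyone after position $y$ of the current round will reserve. Then $f(s,y)$ is what the customer at position $y$ is willing to pay whatever the preceding customers of that round do.

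**Example 1.** Take the $M/D/1$ queue with $\lambda=45$ and $\mu=60$ used by Simhon and Starobinski (2018). A fixed fee guarantees at most $1$, and earns at most $1.125$ in its best equilibrium. Evaluating (5) and (6) gives $R^*\approx5.31$ and $R_1\approx2.70$.

### 5.1 Price of Conservatism

Direct integration gives $\lambda V(1)=Dr$ and
$$
\lambda\int_0^bV(1-y)\,dy=D\ln(1+rb), \tag{8}
$$
$$
\lambda\int_0^1W=\frac{\kappa r}{2}+\Big(1-\frac\kappa2\Big)\ln(1+r)\le\kappa r\le 2D. \tag{9}
$$
The first inequality in (9) uses $\kappa\ge1$. By (5), $D(r-2)\le R^*\le Dr$.

**Theorem 2.** *Let $z=r/k$. For all $k$, $\rho$ and $\kappa$,*
$$
D\big(k\ln(1+z)-2\big)\le R_k\le Dk\ln(1+z). \tag{10}
$$
*Consequently, whenever $\ln(1+r)>2$,*
$$
\Big(1-\frac2r\Big)\frac{z}{\ln(1+z)}\ \le\ \mathrm{PoC}_k\ \le\ \Big(1-\frac{2}{\ln(1+r)}\Big)^{-1}\frac{z}{\ln(1+z)} .
$$

*Proof.* By (4),
$$
V(1-y)-W(a+y)\le f(a,y)\le V(1-y). \tag{11}
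$$
For a partition with lengths $b_j$, the right inequality and (8) bound the revenue in (6) by $D\sum_j\ln(1+rb_j)$. By concavity this is at most $Dk\ln(1+r/k)$. For the equal partition, the left inequality together with (8) and (9) gives the lower bound in (10). The bounds on $\mathrm{PoC}_k$ follow from those on $R^*$ and from $k\ln(1+r/k)\ge\ln(1+r)$. ∎

The function $z/\ln(1+z)$ increases from 1 to infinity, which gives the following.

**Corollary 1.** *Let $\rho\to1$, with $k$ and $\kappa$ allowed to depend on $\rho$. Then $\mathrm{PoC}_k$ stays bounded if and only if $k(1-\rho)$ stays bounded away from zero. It tends to 1 if and only if $k(1-\rho)\to\infty$. For fixed $k$,*
$$
\mathrm{PoC}_k\sim\frac{1}{k(1-\rho)\ln\frac1{1-\rho}} .
$$

The need for many rounds is not caused by our larger benchmark $R^*$. In the $M/D/1$ queue, the best equilibrium revenue of a fixed fee is $r^2/8$ (Simhon and Starobinski 2018), whereas $R^*\sim r^2/2$. By (10), guaranteeing even $r^2/8$ requires $z/\ln(1+z)\le4+o(1)$. This takes about $0.107/(1-\rho)$ rounds.

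We can also measure the value of varying the fee within a round. Let $R_k^{\mathrm{flat}}$ be the optimal guarantee when every schedule is a single constant fee.

**Corollary 2.** *For all $k$, $\rho$ and $\kappa$,*
$$
D\Big(\frac{kr}{k+r}-3\Big)\le R_k^{\mathrm{flat}}\le D\,\frac{kr}{k+r}.
$$
*In particular, $R^*/R_k^{\mathrm{flat}}\sim1+z$ when both $\rho\to1$ and $k\to\infty$.*

*Proof.* In the equilibrium of Lemma 3, Lemma 2 shows that a round with bookings $b$ earns at most $\lambda bV(1-b)=Drb/(1+rb)$. This is increasing and concave in $b$, which gives the upper bound.

For the lower bound, use equal rounds and replace (7) by its minimum over the round. The claim in the proof of Theorem 1 remains valid for lower fees. When all estimates are accurate, (11) shows that the fee in round $j$ is at least $V(1-1/k)-W(j/k)-2\eta$. Ignore the last round, whose fee is nonnegative, and use $\frac1k\sum_{j=1}^{k-1}W(j/k)\le\int_0^1W$. Letting $\eta\to0$ and applying (9) gives
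$$
R_k^{\mathrm{flat}}\ge D\,\frac{(k-1)r}{k+r}-2D\ge D\Big(\frac{kr}{k+r}-3\Big).\qquad∎
$$

Finally, we find the counterpart of the threshold $2/3$.

**Theorem 3.** *For every $k\ge1$, $\mathrm{PoC}_k=1$ if and only if*
$$
2(1-\rho)+\kappa\rho\le(2+\kappa)(1-\rho)^3. \tag{12}
$$

*Proof.* Condition (12) is equivalent to $V'(1)\le W'(0)$. Taking $x=y$ in (4) gives $f(a,y)\le V(1)-W(a+y)$. By (5), (6) and continuity, $R_k=R^*$ exactly when some partition attains equality here throughout every nonempty round.

If $V'(1)\le W'(0)$, convexity makes the expression minimized in (4) nonincreasing in $x$. Equality then always holds.

Conversely, the first nonempty round starts at $a=0$. Equality in that round, compared with the choice $x=0$, gives $V(1)-V(1-y)\le W(y)-W(0)$ for all small $y>0$. Dividing by $y$ and letting $y\downarrow0$ gives $V'(1)\le W'(0)$. ∎

The threshold is $\rho\approx0.149$ for deterministic service and $\rho=1-2^{-1/3}\approx0.206$ for exponential service. It lies below $2/3$ because flexible fees raise the maximum possible revenue as well as the guaranteed revenue.

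## 6 Coordination and Monitoring

The proof of Lemma 3 uses both the coin and the continuity of reviews. We examine each in turn.

### 6.1 Equilibria without a Coin

Call a policy *cumulative* if each $P_u$ depends on the booking curve only through $\alpha(e)$. The policies constructed in Section 5 are cumulative.

**Theorem 4.** *Theorems 1–3 and their corollaries remain true if the coin is removed and the provider is restricted to cumulative policies.*

*Proof.* It suffices to prove Lemma 3 in this setting. Call a bounded function $G$ on an interval *upward* if, at every point $x_0$,
$$
\limsup_{x\uparrow x_0}G(x)\le G(x_0)\le\liminf_{x\downarrow x_0}G(x),
$$
with only the applicable inequality at an endpoint. This property is preserved by sums, by multiplication with nonnegative continuous functions, and by substituting a continuous nondecreasing function for $x$.

Working from the leaves, we construct for each node $v$ an upward function $H_v:[0,s]\to I$. Its value $H_v(a)$ will be $\mathbb E[V(m)]$ in a continuation equilibrium from booked mass $a$ whose beliefs are all pessimistic.

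Let $G=V$ at a leaf, and $G(b)=\sum_uP_u(b)H_u(b)$ otherwise. Then $G$ is upward and $G(b)\le V(b+1-e)$. Define
$$
H_v(a)=\inf\{w\in\mathbb R:\ G(B(a,w))\le w\}\in I .
$$
The map $w\mapsto G(B(a,w))$ is upward. Approaching the infimum from each side gives $G(B(a,H_v(a)))=H_v(a)$, so this belief is correct. It is pessimistic, since every $w'<H_v(a)$ satisfies $w'<G(B(a,w'))\le V(B(a,w')+1-e)$.

It remains to show that $H_v$ is upward. Fix $a_0$, and put $w_0=H_v(a_0)$ and $b_0=B(a_0,w_0)$, so that $G(b_0)=w_0$.

*From the left.* Fix $w>w_0$. We show that $H_v(a)\le w$ for $a$ slightly below $a_0$.

- If $B(a_0,w)>b_0$, then $B(a,w_0)\le b_0<B(a,w)$ for such $a$. So $B(a,w')=b_0$ for some $w'\in[w_0,w]$. Since $G(b_0)\le w'$, we get $H_v(a)\le w$.
- If $B(a_0,w)=b_0$, then $\limsup_{a\uparrow a_0}G(B(a,w))\le w_0<w$, with the same conclusion.

*From the right.* Suppose that $a_n\downarrow a_0$ and $w_n=H_v(a_n)\to w<w_0$. Then $b_n=B(a_n,w_n)$ tends to $b=B(a_0,w)$, and $G(b_n)=w_n$.

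- If $b_n\ge b$ infinitely often, then $G(b)\le w$.
- Otherwise, $B(a_0,w_n)\le b_n<B(a_0,w)$ for some $n$. So $b_n=B(a_0,w')$ for some $w'\in[w_n,w)$, and $G(b_n)\le w'$.

In both cases $H_v(a_0)\le w<w_0$, a contradiction. ∎

### 6.2 Exact Reviews

Without continuity, the lower bound on the PoC fails.

**Example 2.** Suppose that the provider can test without error whether a continuum of customers has reserved in full. Let the first round be $[0,\delta]$, with the constant fee $V(1-\delta)-W(\delta)-\delta$. If $\alpha(\delta)=\delta$, the second round charges $V(1)-W(t)$. Otherwise it is free. It is an equilibrium for everyone to reserve.

Now consider any equilibrium. If $\alpha(\delta)<\delta$ at some first-round history, the second round is free and all its customers reserve, by (1). The first-round belief is then at least $V(1-\delta)$, so all first-round customers strictly prefer to reserve, a contradiction.

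Hence $\alpha(\delta)=\delta$. Applying (2) as $t\uparrow\delta$ gives $\mathbb E[V(m)]\ge V(1-\delta)-\delta$. Since $V(1)-V(m)\ge V'(0)(1-m)$, it follows that $\mathbb E[1-m]\to0$ as $\delta\to0$, uniformly over equilibria. Fees are bounded, so the guaranteed revenue tends to $R^*$.

Thus two rounds suffice with an exact test. With finite samples of any size, Corollary 1 shows that even a constant fraction of $R^*$ requires order $1/(1-\rho)$ rounds.

## 7 Conclusion and future work

We found the exact revenue that a provider of advance reservations can guarantee with $k$ public fee schedules and continuous reviews. In this model, the divergence of the price of conservatism persists for every fixed number of rounds. The price stays bounded exactly when the number of rounds grows at least in proportion to $1/(1-\rho)$.

Our model excludes hidden fee schedules, and payments that depend on later bookings, such as the insulating tariffs of Weyl (2010). It also keeps the original assumption that customers decide at their request times. The fees in (7) fall within each round, so customers who could wait might prefer to do so. Finding the optimal guarantee when they can wait remains open.

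## References

Basak, D., Z. Zhou. 2020. Diffusing coordination risk. *American Economic Review* 110(1).

Chamberlain, J., E. Simhon, D. Starobinski. 2021. Preemptible queues with advance reservations: Strategic behavior and revenue management. *European Journal of Operational Research* 293(2).

Conway, R. W., W. L. Maxwell, L. W. Miller. 1967. *Theory of Scheduling*. Addison-Wesley.

Harris, C., P. Reny, A. Robson. 1995. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. *Econometrica* 63(3).

Haviv, M., E. Winter. 2020. An optimal mechanism charging for priority in a queue. arXiv:2002.06533.

Milgrom, P., J. Roberts. 1994. Comparing equilibria. *American Economic Review* 84(3).

Pan, X. K. 2024. On the equivalence of synchronous coordination game and asynchronous coordination design. arXiv:2411.01879.

Segal, I. 2003. Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory* 113(2).

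Simhon, E., D. Starobinski. 2017. Advance reservation games. *ACM Transactions on Modeling and Performance Evaluation of Computing Systems* 2(2).

Simhon, E., D. Starobinski. 2018. Equilibrium and learning in queues with advance reservations. arXiv:1806.08016.

Weyl, E. G. 2010. A price theory of multi-sided platforms. *American Economic Review* 100(4).

Winter, E. 2004. Incentives and discrimination. *American Economic Review* 94(3).

Winter, E. 2006. Optimal incentives for sequential production processes. *RAND Journal of Economics* 37(2).
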